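\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\rt}{\mathit{rt}}
\newcommand{\ins}{\mathit{in}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\eps}{\varepsilon}

\title{Ride Sharing with Bounded Detours:\\ A Sharp Threshold at Stretch Three on Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle of unlimited capacity has to serve transportation requests in a weighted graph at minimum cost. Fanelli and Greco solved this problem in polynomial time on paths and cycles, and proposed extending their algorithms to fairness requirements. We study the requirement that no passenger ride more than $\lambda$ times the distance from origin to destination, for a fixed rational $\lambda$. If $1<\lambda<3$, then approximation within $3-\eps$ is $\NP$-hard already on paths with unit weights. This is tight, since ratio $3$ is achievable on paths and cycles. If $\lambda=1$ or $\lambda\ge3$, then paths can be solved exactly in polynomial time. For $\lambda\ge 3$ and weights written in binary, the path is the only tractable topology, unless $\mathbf P=\NP$: on the subdivisions of any other fixed tree the best polynomial-time ratio is $1+\Theta(1/\lambda)$, and on cycles approximation within $5/4-\eps$ is $\NP$-hard, however large $\lambda$ is.
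\end{abstract}

\section{Introduction}

In pickup and delivery problems, a vehicle moves through a network and carries passengers from their origins to their destinations. These problems generalize the traveling salesman problem, so efficient exact algorithms have been sought on simple networks. Fanelli and Greco~\cite{FG} considered one vehicle of unlimited capacity with prescribed initial and final nodes. For $h$ requests and $n$ nodes, they compute a cheapest ride in time $O(h\log h+n)$ on paths and in polynomial time on cycles. They also prove $\NP$-hardness on trees of maximum degree $3$.

A cheapest ride may take some passengers far out of their way. In their conclusion, Fanelli and Greco point to the usual measure of this inconvenience, which compares the route of a passenger with a shortest path, and they propose adapting their algorithms to such fairness requirements.

This paper determines how far such an adaptation can go. Call a ride \emph{$\lambda$-fair} if each passenger can board and leave so as to travel at most $\lambda$ times the distance from origin to destination. Waiting before boarding is not counted. The \emph{stretch} $\lambda\geq 1$ is a fixed rational number, common to all passengers. Fair rides always exist, and we look for a cheapest one. The results are as follows.

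\begin{itemize}
\item[$\blacktriangleright$] For every $1<\lambda<3$ and every $\eps>0$, approximation within $3-\eps$ is $\NP$-hard on \emph{paths} with unit weights, even if the vehicle goes from one end of the path to the other (Theorem~\ref{thm:main}). This is our main result. Sweeping the path three times gives ratio $3$, so no efficient algorithm has a better constant ratio than this trivial one, unless $\mathbf P=\NP$. Ratio $3$ is achievable on cycles too.

\item[$\blacktriangleright$] The range of $\lambda$ is exact. On paths, the problem is solvable in polynomial time for $\lambda=1$ and for every $\lambda\ge3$ (Theorem~\ref{thm:easy}).

\item[$\blacktriangleright$] On \emph{cycles}, a generous stretch does not help. For every $\lambda\geq3$, approximation within $5/4-\eps$ is $\NP$-hard when weights are written in binary (Theorem~\ref{thm:cycle}).

\item[$\blacktriangleright$] \emph{Trees} lie in between. For $\lambda\geq3$ and binary weights, the best polynomial-time ratio on the subdivisions of a fixed tree other than a path is $1+\Theta(1/\lambda)$, unless $\mathbf P=\NP$. Altogether, this classifies every fixed topology for every $\lambda>1$ (Theorem~\ref{thm:all}).
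\end{itemize}

\noindent Section~\ref{sec:prelim} gives the definitions and two simple upper bounds. Sections~\ref{sec:paths}, \ref{sec:cycles} and~\ref{sec:trees} deal with paths, cycles and the remaining topologies. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

\section{Fair Ride Sharing Scenarios}\label{sec:prelim}

\subsection{Formal Framework}

We use the model of~\cite{FG}. A \emph{scenario} $\langle G,(s_0,t_0),\C\rangle$ consists of a connected undirected graph $G=(V,E,w)$ with $n$ nodes and positive rational edge weights, two nodes $s_0,t_0$, and a set $\C\subseteq V\times V$ of \emph{requests}. We write $V_\C$ for the set of nodes occurring in requests, and $\dist$ for the distance in $G$.

A \emph{ride} $\pi=\pi_1,\pi_2,\dots$ is a finite walk in $G$. Its cost $w(\pi)$ is the sum of the weights of its steps, and $\pi[i,j]$ is the subride $\pi_i,\dots,\pi_j$. On a tree, $x\mapsto y\mapsto z$ is the ride that follows the simple path from $x$ to $y$ and then the one from $y$ to $z$. The \emph{ride time} of a pair $(s,t)$ is
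\[
\rt_\pi(s,t)=\min\{w(\pi[i,j]) \mid i\le j,\ \pi_i=s,\ \pi_j=t\},
\]
where $\min\emptyset=\infty$. The ride \emph{satisfies} $(s,t)$ if this value is finite. It is \emph{feasible} if it goes from $s_0$ to $t_0$ and satisfies all requests. Since the capacity is unlimited, all passengers can attain their ride times simultaneously.

\begin{definition}
A feasible ride $\pi$ is \emph{$\lambda$-fair} if $\rt_\pi(s,t)\le\lambda\cdot\dist(s,t)$ for each $(s,t)\in\C$. The problem $\lambda$-\textsc{FairRide} asks for a $\lambda$-fair ride of minimum cost. This cost is denoted by $\opt_\lambda$, and the minimum cost of a feasible ride by $\opt_\infty$.
\end{definition}

A $\rho$-approximation algorithm must return a $\lambda$-fair ride of cost at most $\rho\cdot\opt_\lambda$. Throughout the paper,
\[
\delta=(\lambda-1)/2 .
\]

\begin{example}
Take the path $0,1,\dots,6$ with unit weights, $(s_0,t_0)=(0,6)$ and $\C=\{(4,2),(1,5)\}$. The ride $0\mapsto4\mapsto2\mapsto6$ costs $10$ and gives the request $(1,5)$ ride time $8$, so it is $\lambda$-fair only for $\lambda\geq2$. The ride $0\mapsto5\mapsto2\mapsto6$ costs $12$ and is $1$-fair. Thus, lengthening a backward move can shorten a ride time. \hfill$\lhd$
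\end{example}

\subsection{Basic Approximation Results}

We begin with the upper bounds against which the lower bounds will be measured. As in~\cite{FG}, a cycle of total weight $L$ can be unrolled onto the real line, with $x$ and $x+L$ representing the same point. Once a representative of $s_0$ is fixed, each ride from $s_0$ has a unique \emph{lift} to the line.

\begin{theorem}\label{thm:three}
For every $\lambda\ge1$, $\lambda$-\textsc{FairRide} has a polynomial-time $3$-approximation algorithm on paths and cycles.
\end{theorem}
\begin{proof}
View an optimal $\lambda$-fair ride, lifted if $G$ is a cycle, as a walk on the line from $x_0$ to $x_1$. Let $\alpha$ and $\beta$ be the two extreme points that it visits, with $\alpha$ visited first. The walk
\[
x_0\mapsto\alpha\mapsto\beta\mapsto\alpha\mapsto\beta\mapsto x_1
\]
costs at most $\opt_\lambda+2|\beta-\alpha|\le3\opt_\lambda$. It joins each ordered pair of points between $\alpha$ and $\beta$ by a monotone subwalk, so it defines a $\lambda$-fair ride.

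On a cycle we have $\opt_\lambda\le5L$, because two laps in each direction followed by a shortest path to $t_0$ form a $1$-fair ride. Hence, on both topologies there are $O(n^3)$ candidates for $(\alpha,\beta,x_1)$. We return the cheapest candidate that is $\lambda$-fair.
\end{proof}

\begin{theorem}\label{thm:constant}
For every connected graph $H$ there is a constant $\gamma_H$ such that, on the subdivisions of $H$, a $1$-fair ride of cost at most $\gamma_H\cdot\opt_\infty$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $R\le\opt_\infty$ be the largest distance from $s_0$ to a node of $V_\C\cup\{t_0\}$. The nodes of $H$ and the node $s_0$ cut $G$ into at most $|E(H)|+1$ paths, called threads. For each request $(s,t)$ with $s\neq t$, fix a shortest path, which costs at most $2R$. Record the sequence of directed threads that it uses, wholly or in part. Record also an end of the first thread whose distance from $s$ along that thread is at most $R$. Such an end exists because $\dist(s_0,s)\le R$. Only the first and last threads of a sequence can coincide, so the number of records is bounded in terms of $H$.

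The paths with a given record are subrides of one ride, which follows the sequence from the earliest of their origins to the latest of their destinations. This ride costs at most $4R$. Indeed, if the sequence has two or more threads, then the ride is covered by two of the paths; otherwise, all origins are within $R$ of each other along the thread. Connect both ends of the ride to $s_0$, for a total of at most $6R$. We perform these closed rides one after another and then move to $t_0$.
\end{proof}

\section{Fair Rides on Paths}\label{sec:paths}

In this section $G$ is a path. We identify its nodes with points of an interval $[0,L]$ so that weights are lengths and the ends of the path are $0$ and $L$. By symmetry, we assume $s_0\le t_0$. A request $(s,t)$ is \emph{rightward} if $s<t$, and \emph{leftward} if $s>t$.

\subsection{From Rides to Sets of Edges}

For $X\subseteq E$, let $w(X)$ be its total weight. The \emph{blocks} of $X$ are the maximal intervals formed by its edges. An interval $[a,b]$ is \emph{strictly inside} $(s,t)$ if $s<a$ and $b<t$. Let $\ins_X(s,t)$ be the total length of the blocks strictly inside $(s,t)$.

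\begin{definition}
A set $X\subseteq E$ is \emph{good} if
\begin{itemize}
\item for each leftward request $(s,t)$, the interval $[t,s]$ is contained in a block; and
\item for each rightward request $(s,t)$, we have $\ins_X(s,t)\le\delta(t-s)$.
\end{itemize}
It is \emph{admissible} if $X\neq E$ and $X$ contains all edges outside $[s_0,t_0]$.
\end{definition}

For a ride $\pi$, let $X(\pi)$ be the set of edges that $\pi$ traverses leftwards. Conversely, if $X$ has blocks $[a_1,b_1],\dots,[a_k,b_k]$ from left to right, let
\[
Z(X)=s_0\mapsto b_1\mapsto a_1\mapsto\dots\mapsto b_k\mapsto a_k\mapsto t_0 .
\]
Rides of this shape are used in~\cite{FG} for requests in normal form.

\begin{lemma}\label{lem:blocks}
\emph{(1)} Let $\pi$ be a ride from $s_0$ to $t_0$ that visits all nodes, and let $X=X(\pi)$. Then $X$ contains all edges outside $[s_0,t_0]$, and
\[
w(\pi)\ge t_0-s_0+2w(X),\qquad \rt_\pi(s,t)\ge t-s+2\,\ins_X(s,t)\quad\text{for all } s\le t .
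\]
If $\pi$ is $\lambda$-fair, then $X$ is good.

\emph{(2)} Let $X$ be admissible. Then
\[
w(Z(X))= t_0-s_0+2w(X),\qquad \rt_{Z(X)}(s,t)\le t-s+2\,\ins_X(s,t)\quad\text{for all } s\le t .
\]
If $X$ is also good, then $Z(X)$ is $\lambda$-fair.
\end{lemma}
\begin{proof}
A ride from $x$ to $y$ costs $y-x$ plus twice its leftward movement.

(1) An edge outside $[s_0,t_0]$ is traversed equally often in the two directions, so it is in $X$. An edge of $[s_0,t_0]$ is traversed rightwards once more than leftwards. Hence each edge not in $X$ is traversed exactly once. Consider a block strictly inside $(s,t)$. Every subride from $s$ to $t$ contains the unique traversals of the two edges adjacent to the block, and all movement within the block takes place between them. The inequalities follow. Finally, to satisfy a leftward request $(s,t)$, the ride must traverse all edges of $[t,s]$ leftwards.

(2) If there are blocks, admissibility gives $s_0\le b_1$ and $a_k\le t_0$. So the only leftward moves are the moves $b_j\mapsto a_j$. This gives the cost, and shows that leftward requests within a block have no detour.

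Let $s\le t$, and suppose first that both nodes lie in block $j$. The rightward move preceding $b_j\mapsto a_j$ covers this block unless $j=1$ and $s_0>0$. The following one covers it unless $j=k$ and $t_0<L$. Both exceptions together would give $X=E$, so the ride time is $t-s$. If no block contains both nodes, take the subride from the last visit of $s$ to the first visit of $t$. It moves leftwards exactly over the blocks strictly inside $(s,t)$.
\end{proof}

\subsection{The Cases $\lambda=1$ and $\lambda\geq3$}

Deleting the steps outside the smallest interval containing $V_\C\cup\{s_0,t_0\}$ increases neither the cost nor the ride time of a request. In this subsection we therefore assume that this interval is $[0,L]$, so that feasible rides visit all nodes. The rides with $X(\pi)=E$ are not handled by Lemma~\ref{lem:blocks}(2), but they can be replaced by canonical rides in the sense of~\cite{FG}.

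\begin{lemma}\label{lem:full}
If $\pi$ is feasible and $X(\pi)=E$, then there is a $1$-fair ride of cost at most $w(\pi)$ that has the form $s_0\mapsto b\mapsto0\mapsto L\mapsto m\mapsto t_0$ or $s_0\mapsto b\mapsto L\mapsto0\mapsto m\mapsto t_0$.
\end{lemma}
\begin{proof}
We use only that each edge is traversed at least twice, and not that $s_0\le t_0$. Up to reflection, $\pi$ consists of three consecutive subrides $\pi',\pi'',\pi'''$, where $\pi''$ goes from $0$ to $L$. Let $M$ be the largest node of $\pi'$ and $m$ the smallest node of $\pi'''$. Let $b$ be the maximum of $M$, $m$, and the origins of the requests $(s,t)$ with $t<m$.

We claim that $\pi''$ traverses each edge of $[M,b]$ leftwards. If $M<m$, this holds for the edges of $[M,m]$, since only $\pi''$ traverses them. If $b>\max\{M,m\}$, then some request $(b,t)$ has $t<m$. As $\pi'$ misses $b$ and $\pi'''$ misses $t$, this request is satisfied by $\pi''$, which therefore traverses $[m,b]$ leftwards. The claim follows, and gives
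\[
w(\pi)\ge(2M-s_0)+\bigl(L+2(b-M)\bigr)+(L+t_0-2m).
\]
The right-hand side is the cost of $s_0\mapsto b\mapsto0\mapsto L\mapsto m\mapsto t_0$. In that ride, $0\mapsto L$ serves the requests with $s\le t$, the move $L\mapsto m$ serves the leftward requests with $t\ge m$, and $b\mapsto0$ serves all others.
\end{proof}

\begin{theorem}\label{thm:easy}
On paths, $\lambda$-\textsc{FairRide} is solvable in polynomial time if $\lambda=1$ or $\lambda\ge3$. Moreover, $\opt_\lambda=\opt_\infty$ if $\lambda\geq3$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:blocks} and~\ref{lem:full}, each $\lambda$-fair ride can be replaced, at no extra cost, by $Z(X)$ for a good admissible set $X$ or by a $1$-fair ride as in Lemma~\ref{lem:full}. If $\lambda\geq3$, then $\delta\geq1$ and the second condition for being good always holds. The replacement then applies to every feasible ride, so $\opt_\lambda=\opt_\infty$.

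The $O(n^2)$ rides of Lemma~\ref{lem:full} can be checked one by one. It remains to find a lightest good admissible set, if one exists. Let $X_0$ consist of the edges that lie outside $[s_0,t_0]$ or between the endpoints of a leftward request. For $\lambda\geq3$, the answer is $X_0$, provided that $X_0\ne E$.

For $\lambda=1$, we need a lightest superset of $X_0$ whose blocks are all \emph{allowed}, that is, different from $[0,L]$ and not strictly inside a rightward request. Form an acyclic digraph on the allowed intervals, weighted by their lengths, with an arc from $[a,b]$ to $[a',b']$ if $b<a'$ and $[b,a']$ has no edge of $X_0$. If $X_0\neq\emptyset$, the answer is a lightest path from an interval with no edge of $X_0$ on its left to an interval with none on its right. Otherwise it is the empty set.
\end{proof}

\subsection{The Case $1<\lambda<3$}

\begin{theorem}\label{thm:main}
For every rational $1<\lambda<3$ and every $\eps>0$, it is $\NP$-hard to approximate $\lambda$-\textsc{FairRide} within $3-\eps$, even on paths with unit weights whose ends are $s_0$ and $t_0$.
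\end{theorem}

The rest of this section proves the theorem. We reduce from \textsc{Vertex Cover}~\cite{GJ}: given a graph $F$ on $\{1,\dots,q\}$ and an integer $1\le k\le q$, decide whether $F$ has a vertex cover of size at most $k$.

The idea is to spread many short copies of a gadget along the path. In each copy, choosing a vertex means merging two blocks. Additional requests forbid all substantial enlargements of a block, except those that reach an end of the path. If there is no small cover, then each copy must be reached by a block that contains an end of the path, and almost the whole path is traversed three times.

\subsubsection{The construction}

Note that $0<\delta<1$. Fix an integer $N\geq2$ and let $K=Nk$. Choose an integer $\ell=O(Nq)$ such that $(\ell-1)/\delta$ is an integer and
\begin{equation}\label{eq:ell}
\delta\ell\geq 8Nq,\qquad (1-\delta)\ell\ge8Nq .
\end{equation}
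Define
\[
P=\frac{2(\ell-1)}{\delta},\qquad B=\Bigl\lceil\frac{2q\ell+k}{\delta}\Bigr\rceil,\qquad D=NqP,\qquad L=(N+1)D .
\]
We have $P/2-\ell=((1-\delta)\ell-1)/\delta$ and $B=qP+\lceil(2q+k)/\delta\rceil$. Hence, by~\eqref{eq:ell},
\begin{equation}\label{eq:room}
P/2-\ell\ge K+2,\qquad qP\le B<(q+1)P\le D .
\end{equation}

The path has nodes $0,1,\dots,L$, and $(s_0,t_0)=(0,L)$. For each \emph{copy} $r\in\{1,\dots,N\}$ and each vertex $i$ of $F$, let $p_{r,i}=rD+(i-\frac12)P$. The intervals
\[
[p_{r,i}-\ell,\;p_{r,i}]\qquad\text{and}\qquad[p_{r,i}+1,\;p_{r,i}+1+\ell]
\]
are called \emph{pieces}, and the edge between them is the \emph{link} of $i$ in copy $r$. By~\eqref{eq:room}, the pieces are pairwise disjoint, and those of copy $r$ are strictly inside $(rD,rD+B)$. Let $\mu(s,t)$ be the number of pieces strictly inside $(s,t)$. There are four kinds of requests:
\begin{itemize}
\item a \emph{piece request} $(b,a)$ for each piece $[a,b]$;
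\item an \emph{edge request} $(p_{r,i},\,p_{r,j}+1)$ for each copy $r$ and each edge $\{i,j\}$ of $F$ with $i<j$;
\item a \emph{budget request} $(rD,\,rD+B)$ for each copy $r$;
\item a \emph{guard request} $(s,t)$ for each pair of nodes $s<t$ with $\ell\,\mu(s,t)+K\le\delta(t-s)$.
\end{itemize}
Since $L=O(N^3q^2)$, the construction takes polynomial time. For an edge request $(s,t)$, with $g=j-i$, we have
\begin{equation}\label{eq:edge}
\mu(s,t)=2g,\qquad \delta(t-s)=\delta(gP+1)=2g\ell-2g+\delta .
\end{equation}

\subsubsection{Analysis}

\begin{lemma}\label{lem:yes}
If $F$ has a vertex cover $S$ with $|S|\le k$, then $\opt_\lambda\le(N+3)D$.
\end{lemma}
\begin{proof}
Let $X$ consist of all pieces and, in every copy, the links of the vertices in $S$. We check that $X$ is good. The condition on piece requests is clear. A budget request has $\ins_X\le2q\ell+k\le\delta B$. A guard request has $\ins_X(s,t)\le\ell\mu(s,t)+K\le\delta(t-s)$, since $X$ has at most $K$ links.

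Consider an edge request $(s,t)$ for $\{i,j\}$. The link of $i$ or the link of $j$ is in $X$. So one of the $2g$ pieces strictly inside $(s,t)$ belongs to a block containing $s$ or $t$, and it is not counted in $\ins_X(s,t)$. By~\eqref{eq:edge} and $\ell\ge3q\geq k+2g$, we get $\ins_X(s,t)\le(2g-1)\ell+k\le\delta(t-s)$.

Finally, $X$ is admissible and $w(X)\le Nq(2\ell+1)\le D$. Lemma~\ref{lem:blocks}(2) gives $\opt_\lambda\le L+2D$.
\end{proof}

For the converse, fix a good set $X$. It contains all pieces, so each piece is either contained in a given block or disjoint from it. Call a block \emph{interior} if it contains neither $0$ nor $L$. The next lemma is the purpose of the guard requests.

\begin{lemma}\label{lem:rigid}
An interior block that contains exactly $m\geq1$ pieces has length at most $m\ell+K$.
\end{lemma}
\begin{proof}
Let $[a,b]$ be the block. Let $u$ be the left end of the nearest piece on its left, or $u=0$ if there is none. Let $v$ be the right end of the nearest piece on its right, or $v=L$ if there is none. Since the block is interior, $u<a$ and $b<v$.

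The multiples of $P/2$ cut the path into slots of length $P/2$. Each piece lies in a slot of its own, and the first occupied slot starts at $D\ge\ell$. The slots of the $m$ pieces of the block therefore lie in $[u+\ell,v]$. As $m+K\le3Nq\le\delta\ell$, we obtain
\[
v-u\ \ge\ \frac{mP}{2}+\ell\ \ge\ \frac{m(\ell-1)}{\delta}+\frac{m+K}{\delta}\ =\ \frac{m\ell+K}{\delta}.
\]
So the integer $T=\max\{b-a+2,\ \lceil(m\ell+K)/\delta\rceil\}$ is at most $v-u$, and there are nodes $s,t$ with
\[
u\le s<a,\qquad b<t\le v,\qquad t-s=T .
\]
By the choice of $u$ and $v$, we have $\mu(s,t)=m$. Hence $(s,t)$ is a guard request, and $b-a\le\ins_X(s,t)\le\delta T$.

If $T=b-a+2$, then $(1-\delta)\ell\le(1-\delta)(b-a)\le2\delta$, contrary to~\eqref{eq:ell}. Thus $T=\lceil(m\ell+K)/\delta\rceil$, and the integer $b-a$ is smaller than $m\ell+K+1$.
\end{proof}

\begin{lemma}\label{lem:decode}
If, for some copy $r$, all blocks meeting $[rD,rD+B]$ are interior, then $F$ has a vertex cover of size at most $k$.
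\end{lemma}
\begin{proof}
Consider the blocks that contain pieces of copy $r$. By Lemma~\ref{lem:rigid}, each has at most $K$ edges outside pieces. By~\eqref{eq:room}, more than $K$ such edges separate $rD$ from the first piece of the copy, and the last piece from $rD+B$. So these blocks are strictly inside the budget request, and their total length is at most $\delta B<2q\ell+k+1$. The pieces account for $2q\ell$. Hence the set $S$ of vertices whose link in copy $r$ belongs to $X$ has size at most $k$.

Suppose that $S$ misses an edge $\{i,j\}$ of $F$, and let $(s,t)$ be its request in copy $r$. The first and last edges of $[s,t]$ are the links of $i$ and $j$, and they are not in $X$. So all $2g$ pieces between them lie in blocks strictly inside $(s,t)$. By~\eqref{eq:edge}, $\ins_X(s,t)\geq2g\ell>\delta(t-s)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
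Assume that $F$ has no vertex cover of size at most $k$. Let $\pi$ be a $\lambda$-fair ride, so that $X=X(\pi)$ is good. We claim that $w(X)\ge L-2D$. This is clear if $X=E$. Otherwise, let $[0,x]$ and $[y,L]$ be the blocks that are not interior, with $x=0$ or $y=L$ if the block does not exist. If $y-x>2D$, then some integer $r$ has $x<rD$ and $(r+1)D<y$. Thus $1\le r\le N$, and copy $r$ contradicts Lemma~\ref{lem:decode}. So $y-x\le2D$, which proves the claim.

Lemma~\ref{lem:blocks}(1) now gives $\opt_\lambda\ge3L-4D=(3N-1)D$. By Lemma~\ref{lem:yes}, any approximation ratio below $(3N-1)/(N+3)$ would decide \textsc{Vertex Cover}. It suffices to take $N>10/\eps$.
\end{proof}

In these scenarios the pieces alone give a feasible ride of cost at most $(N+3)D$. So, on paths, $\opt_\lambda/\opt_\infty$ can be arbitrarily close to $3$ for each $1<\lambda<3$, whereas it always equals $1$ for $\lambda=3$.

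\section{Fair Rides on Cycles}\label{sec:cycles}

For $1<\lambda<3$, Theorem~\ref{thm:main} extends to cycles by closing the path with a heavy edge. For larger $\lambda$ we need a different source of hardness. A vehicle that makes more than one lap can choose the lap in which it serves a request, and this choice affects the passengers who travel the long way round.

Here and in the next section we reduce from \textsc{Partition}~\cite{GJ}. We are given positive integers $a_1,\dots,a_k$ with sum $2A$, and must decide whether some $S\subseteq\{1,\dots,k\}$ has $a(S)=A$, where $a(S)=\sum_{i\in S}a_i$.

\begin{theorem}\label{thm:cycle}
For every rational $\lambda\geq3$ and every $\eps>0$, it is $\NP$-hard to approximate $\lambda$-\textsc{FairRide} within $5/4-\eps$ on cycles with weights written in binary.
\end{theorem}
\begin{proof}
Fix an integer $N\geq10(\lambda+1)$, and let
\[
p=NA,\qquad L=6p,\qquad y=2p+2A,\qquad d=\frac{L+2A}{\lambda+1},\qquad J=\lfloor p/d\rfloor .
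\]
Note that $d<1.6p$ and $y<2.1p$. Points of the cycle are reals modulo $L$, increasing clockwise. The arc $[p,p+2A]$ consists of $k$ \emph{item edges}, of weights $a_1,\dots,a_k$. The points $jd$ and $y-jd$, for $-1\le j\le J$, are nodes too; none of them is in the interior of that arc. Outside the arc, we add $O(\lambda)$ nodes so that every edge has weight less than $L/(\lambda+1)$. The item edges already meet this bound. Let $(s_0,t_0)=(0,y)$, and take the following requests:
\begin{enumerate}
\item[(i)] for each edge, its two endpoints in clockwise order;
\item[(ii)] for each item edge, its two endpoints in anticlockwise order;
\item[(iii)] $(jd,\,(j-1)d)$ for $0\le j\le J$;
\item[(iv)] $(y-(j-1)d,\,y-jd)$ for $0\le j\le J$.
\end{enumerate}
The requests (iii) and (iv) have distance $d$, so their permitted ride time is $\lambda d=L-d+2A$. We work with lifts starting at $0$. The intervals $[p,p+2A]$ and $[L+p,L+p+2A]$ are called the first and the second copy of the items.

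\smallskip
\emph{If $a(S)=A$ for some $S$, then $\opt_\lambda\le8p+6A$.} Move from $0$ to $L+y$. Traverse item $i$ forwards, backwards and forwards again in the first copy if $i\in S$, and in the second copy otherwise. The cost is $L+y+4A=8p+6A$, and the requests (i) and (ii) have no detour. A request (iii) is served from $jd$ to $jd+L-d$, which avoids the second copy. A request (iv) is served from $y-(j-1)d$ to $L+y-jd$, which avoids the first copy. In both cases the ride time is at most $L-d+2A$.

\smallskip
\emph{If a $\lambda$-fair ride costs less than $10p-2A=2L-y$, then $a(S)=A$ for some $S$.} Each edge $e$ has $\lambda w(e)<L-w(e)$. So the requests (i) force a clockwise traversal of every edge, and the requests (ii) force an anticlockwise traversal of every item edge.

Let the lift end at $y+zL$. Each edge of the arc $[y,L]$ is traversed $z$ more times clockwise than anticlockwise. If $z\le0$, then these edges are traversed at least twice, and the cost is at least $2L-y$. If $z\geq2$, the cost is at least $2L+y$. Hence $z=1$, and the cost is $L+y+2\beta$, where $\beta$ is the total backward movement. It follows that $\beta<p$.

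In particular, the lift stays in the interval $(-p,\,L+y+p)$, which contains only the two named copies of the items. Let $S_1$ and $S_2$ be the sets of items traversed backwards in the first and in the second copy. Then $S_1\cup S_2=\{1,\dots,k\}$, and it suffices to prove $a(S_1)\le A$ and $a(S_2)\le A$.

For each request $j$ of kind (iii), fix a subride of cost at most $\lambda d$ that serves it. Its displacement is either at most $-d$ or at least $L-d$. In the former case it traverses the arc $[(j-1)d,jd]$ anticlockwise. These $J+1$ arcs are edge-disjoint and have total length $(J+1)d>p>\beta$. So there is a least $j$ whose subride $\sigma$ has displacement at least $L-d$. Since $jd-L<-p$ and $2L-d>L+y+p$, the lift of $\sigma$ starts at $jd$.

We claim that every backward step in the first copy belongs to $\sigma$. No such step occurs after $\sigma$, because returning from $L-d$ to $p+2A$ takes more than $p$ backward movement. If one occurred before $\sigma$, the ride would have to traverse $[jd,p]$ backwards to reach the start of $\sigma$. Together with the arcs of the requests $0,\dots,j-1$, this would give $\beta\geq(p-jd)+jd=p$. The claim follows, so
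\[
L-d+2a(S_1)\le w(\sigma)\le L-d+2A .
\]
Thus $a(S_1)\le A$. Reversing time and applying $x\mapsto L+y-x$ exchanges the two copies of the items and turns the requests (iv) into the requests (iii). The same argument therefore gives $a(S_2)\le A$.

\smallskip
The ratio between the two bounds is $(10N-2)/(8N+6)$, which tends to $5/4$.
\end{proof}

\section{Fair Rides on Other Topologies}\label{sec:trees}

\subsection{Trees with a Fixed Number of Leaves}

We next show that one branching node makes the problem hard for every $\lambda\geq3$. The gap now decreases with $\lambda$, and we then show that it has the right order.

\begin{theorem}\label{thm:claw}
For every rational $\lambda\geq3$, it is $\NP$-hard to approximate $\lambda$-\textsc{FairRide} within $1+1/(10\lambda)$ on trees with three leaves and weights written in binary.
\end{theorem}
\begin{proof}
Given an instance of \textsc{Partition}, let
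\[
U=24(k+1)A,\qquad U'=U-A/\delta,\qquad c=4\delta U-(3k+2)A .
\]
Since $\delta\geq1$, we have $c>U$. The tree consists of a path from $s_0=-3U$ to $t_0=3U$ and an edge of weight $c$ from $0$ to a new leaf $z$. For $1\le i\le k$, let $s_i=-2U+6iA$ and $t_i=2U+6iA$. The \emph{left cluster} has \emph{links} $[s_i,s_i+a_i]$ and \emph{pieces} $[s_i+a_i,s_i+a_i+3A]$. The \emph{right cluster} has links $[t_i-a_i,t_i]$ and pieces $[t_i-a_i-3A,t_i-a_i]$. The nodes of the path are the ends of these intervals and the points $0,\pm U',\pm3U$. The clusters lie in $[-2U,-7U/4]$ and $[2U,9U/4]$, so each of the six path edges outside the clusters has weight at least $U/2$.

The requests are $(0,z)$, the pair $(b,a)$ for each piece $[a,b]$, and the \emph{crossing requests}
\[
(s_1,t_1),\ \dots,\ (s_k,t_k),\qquad(-3U,U'),\qquad(-U',3U).
\]
For a set $X$ of path edges, the conditions $c+\ins_X(s,t)\le\delta(t-s)$ on the crossing requests read
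\begin{equation}\label{eq:claw}
\ins_X(s_i,t_i)\le(3k+2)A,\qquad \ins_X(-3U,U')\le(3k+1)A,\qquad \ins_X(-U',3U)\le(3k+1)A .
\end{equation}
Exactly $k+1$ pieces are strictly inside $(s_i,t_i)$.

Suppose that $a(S)=A$. Let $X$ consist of all pieces, the left links with $i\in S$, and the right links with $i\notin S$. In each cluster $X$ has weight $(3k+1)A$. For each $i$, one of the $k+1$ pieces inside $(s_i,t_i)$ is in a block containing $s_i$ or $t_i$. So~\eqref{eq:claw} holds. Insert the excursion $0,z,0$ into $Z(X)$. By Lemma~\ref{lem:blocks}(2), the result is $\lambda$-fair, and it costs $6U+2c+(12k+4)A<6.5U+2c$.

Conversely, suppose that a $\lambda$-fair ride costs less than $7U+2c$. Since $c>U$, it visits $z$ exactly once. Delete this excursion, and let $X$ be the set of edges that the remaining ride traverses leftwards. Then $X$ contains all pieces and $w(X)<U/2$, so $X$ has no edge outside the clusters. In particular, the remaining ride visits $0$ once, and every subride serving a crossing request includes the excursion. By Lemma~\ref{lem:blocks}(1), $X$ satisfies~\eqref{eq:claw}.

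Let $S_1$ and $S_2$ be the index sets of the left and right links in $X$. The last two inequalities in~\eqref{eq:claw} give $a(S_1)\le A$ and $a(S_2)\le A$. If some $i$ were in neither set, then $\ins_X(s_i,t_i)\geq3(k+1)A$, contrary to the first inequality. Hence $a(S_1)=A$.

As $2c<4(\lambda-1)U$, the ratio between the two bounds exceeds $1+1/(8\lambda+5)\ge1+1/(10\lambda)$.
\end{proof}

\begin{theorem}\label{thm:treeapx}
Fix $k\geq3$ and $\lambda\geq8k^3$. On trees with $k$ leaves, a $\lambda$-fair ride of cost at most $(1+8k^3/\lambda)\opt_\infty$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
We first compute a feasible ride of cost $W=\opt_\infty$ by routine dynamic programming, in the spirit of~\cite{Psa}. A state $(v,Y,Q)$ records the current node, the nodes visited so far, and the nodes visited from now on. Both sets are subtrees containing $v$, and there are at most $n^k$ subtrees. A step along an edge $\{v,v'\}$ leads to $(v',Y',Q')$ if $Y'=Y\cup\{v'\}$, $Q=Q'\cup\{v\}$, and each request $(s,t)$ has $s\in Y$ or $t\in Q'$. The last condition says that the step does not lie after the last visit of $t$ and before the first visit of $s$. So feasible rides correspond to walks from a state $(s_0,\{s_0\},Q)$ with $V_\C\subseteq Q$ to a state $(t_0,Y,\{t_0\})$, and we take a shortest one.

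Cut this ride at all visits of \emph{branching} nodes, those of degree at least $3$. Each part lies on a path of $G$. Using Theorem~\ref{thm:easy}, replace the part, at no extra cost, by a ride with the same ends that is $3$-fair for all pairs the part satisfies. These include the pairs $(v,v)$, so the new part visits all nodes of the old one, and the whole ride remains feasible.

Let $\rho=2W/\lambda$. Take each branching node $b$ at which the ride was cut, and each directed leaf-to-leaf path through $b$. Let $x$ and $y$ be the first and last nodes of that path within distance $\rho$ of $b$, and insert $b\mapsto x\mapsto y\mapsto b$ at one of the cuts at $b$. There are at most $k^3$ insertions, each costing at most $4\rho$. The total cost is thus at most $(1+8k^3/\lambda)W\le2W$.

Consider a request $(s,t)$. If $\dist(s,t)\geq\rho$, its ride time is at most $2W\le\lambda\dist(s,t)$. If $\dist(s,t)<\rho$ and its path contains a branching node, an insertion serves it without detour. Finally, suppose that its path contains no branching node. A minimal subride from $s$ to $t$ of the original ride stays on this path, so it lies within one part. The ride time is then at most $3\dist(s,t)$.
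\end{proof}

\subsection{Putting It All Together}

\begin{theorem}\label{thm:all}
Let $H$ be a connected graph with at least one edge. There is a constant $c_H$ such that, for every rational $\lambda>1$ and every $\eps>0$, the problem $\lambda$-\textsc{FairRide} on the subdivisions of $H$ obeys the following bounds.
\begin{center}\upshape
\begin{tabular}{|l||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{$1<\lambda<3$} & \multicolumn{2}{c|}{$\lambda\ge3$}\\
$H$ & $\NP$-hard ratio & achievable ratio & $\NP$-hard ratio & achievable ratio\\
\hline\hline
a path & $3-\eps$ & $3$ & \multicolumn{2}{c|}{exact in polynomial time}\\ \hline
any other tree & $3-\eps$ & $c_H$ & $1+1/(10\lambda)$ & $1+c_H/\lambda$\\ \hline
a cycle & $3-\eps$ & $3$ & $5/4-\eps$ & $3$\\ \hline
any other graph & $3-\eps$ & $c_H$ & $5/4-\eps$ & $c_H$\\ \hline
\end{tabular}
\end{center}
The lower bounds for $1<\lambda<3$ hold with unit weights. Those for $\lambda\geq3$ use weights written in binary.
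\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:three}, \ref{thm:constant}, \ref{thm:easy} and~\ref{thm:treeapx}. For a tree with $k$ leaves and $\lambda<8k^3$, we use $\gamma_H\le1+8k^3\gamma_H/\lambda$.

For the lower bounds, choose a subgraph of $H$: an edge for Theorem~\ref{thm:main}, a cycle for Theorem~\ref{thm:cycle}, or three edges at a common node for Theorem~\ref{thm:claw}. Subdivide it to obtain the graph $G_0$ of that reduction. For a cycle this is possible because the reduction allows additional nodes outside the item arc. Give each remaining edge of $H$ three times the total weight of $G_0$. Distances in $G_0$ do not change. A ride that uses a new edge costs more than the lower bound proved for negative instances, so the gap is preserved.

In the case of Theorem~\ref{thm:main}, the new edges have polynomial weight $3L$ and can be subdivided into unit edges. A ride of cost less than $3L$ that leaves $G_0$ must return at the same node, and such excursions can be deleted.
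\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Ride Sharing on Simple Networks.}
The closest work is that of Fanelli and Greco~\cite{FG}. From it we take the model, the question, the shapes of the rides in Lemmas~\ref{lem:blocks} and~\ref{lem:full}, and the unrolling of cycles. Their results correspond to $\lambda=\infty$, and their hard trees have an unbounded number of leaves. A polynomial algorithm for closed rides of unlimited capacity on a line also appears in the classification of de Paepe et al.~\cite{dP}. With a finite capacity and no intermediate drops, the problem on paths is polynomial for capacity one~\cite{AK} and $\NP$-hard for larger capacities~\cite{Guan,Bj}. Our lower bounds use no capacity limit, time windows or service times.

\paragraph{Bounds on Detours.}
Limits on ride times are standard in dial-a-ride and school bus models~\cite{CL,PK}. The multiplicative limit studied here is called the \emph{service promise} in the line-based dial-a-ride problem~\cite{RSS,LRS}, where a vehicle may turn only when it is empty. Lauerbach, Reiter and Schmidt~\cite{LRS} show that minimizing the number of turns of capacitated vehicles is strongly $\NP$-hard when the promise is combined with service times or shortcuts. With many vehicles, they also exclude ratios below $3$ for that objective. Their reductions use long requests as budgets on accumulated delay, as ours do. Without service times, shortcuts and time windows, their problem is polynomial. In our setting the objective is distance, and the hardness comes from turning with passengers on board.

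Other notions of detour have been considered as well. Gu, Liang and Zhang~\cite{GLZ} limit the detours of drivers who share their own cars. Gopalakrishnan, Mukherjee and Tulabandhula~\cite{GMT} derive constraints on detours from cost sharing, and prove that the existence of a route meeting them is $\NP$-hard in general. We are not aware of an earlier hardness result for a single vehicle of unlimited capacity on a path or a cycle whose only additional constraint is a common stretch.

\section{Conclusion}\label{sec:conclusion}

Unless $\mathbf P=\NP$, the tractability of paths shown in~\cite{FG} survives a bound $\lambda$ on the stretch exactly when $\lambda=1$ or $\lambda\geq3$. In between, the best constant approximation ratio on paths and cycles is $3$. The tractability of weighted cycles survives no finite $\lambda>1$.

Three questions remain open. For cycles and $\lambda\geq3$, we have only placed the best ratio between $5/4$ and $3$. Our reductions for $\lambda\ge3$ need large weights, so they do not exclude pseudo-polynomial algorithms on a fixed topology. Finally, we have solved the case $\lambda=1$ exactly only on paths.

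\end{document}
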